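# Overcorrection in Equilibria of VCG-based Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vickrey–Clarke–Groves (VCG) taxes make truthful reporting to a model predictive controller an $\epsilon$-equilibrium. We ask what the exact equilibria are, for unconstrained linear-quadratic problems without terminal cost and with pure, time-invariant reports. Each of the $N$ agents lies in order to cancel the error caused by the finite horizon $T$. It is taxed as if the lies of the others were true, so the same correction is made many times. For fixed $N$, long horizons and identifiable types from compact sets, the equilibrium is unique. It multiplies the welfare loss of truthful reporting by at most $(N-1)^2+o(1)$, and this factor is attained. When agents report weights on a common state of a controllable plant with invertible state matrix, we characterize the equilibria for every $T\ge2$ and find a sharp threshold. Let $\rho_*$ be the spectral radius of the optimal closed loop, and let $N^{-1/(2T)}\to r>0$ as $T\to\infty$. Then equilibria with bounded reports exist, and their spectral radius tends to $\min(\rho_*,r)$. Their loss vanishes if $r\ge\rho_*$. If $r<\rho_*$, every equilibrium has a loss bounded away from zero, although the gain from lying at the truthful profile is exponentially small in $T$.

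## I. Introduction

An operator who regulates grid frequency by model predictive control (MPC) needs cost data that belong to the generators. Tanaka and Gupta [1] proposed to elicit these data with a VCG-like tax. They proved that if the controller is within $\epsilon$ of optimal, no generator gains more than $\epsilon$ by deviating from truthful reports. They concluded that the horizon trades computation against incentives.

This guarantee describes one profile of reports, and that profile is usually not an equilibrium. A generator that finds a small profitable lie will tell it, and the others will respond. Three questions follow:

- (A) Where do the reports settle?
- (B) Is the resulting control better or worse than truthful MPC?
- (C) How long must the horizon be for the equilibrium to be efficient?

There is a reason for optimism. Nisan and Ronen [2] observed that when VCG taxes are attached to a suboptimal algorithm, an agent profits from a lie only by helping the algorithm. They also showed that such mechanisms are rarely truthful, pointed to examples and simulations in which manipulation lowers welfare, and proposed a different mechanism with appeals. Worst-case equilibrium welfare has since been bounded for greedy auctions [3] and for VCG auctions with restricted bids [4]. In control, Ma and Kumar [5] obtain truthfulness for linear-Gaussian agents under an exactly optimal controller. Hespanhol and Aswani [6] implement the optimum of a finite-horizon problem in Nash equilibrium, using other messages and fees. To our knowledge, none of this literature determines the equilibria that a solver's own error creates, or how that error scales with the number of agents.

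We answer (A)–(C) for linear-quadratic (LQ) problems. For identifiable types and long horizons, each agent cancels the part of the MPC error that its report can reach, whether or not another agent has already done so (Theorem 1). If all agents weigh a common state, the equilibria can be described exactly. MPC is known to be the optimal regulator for a state weight $Q-\Delta$, where $\Delta$ is an increment of the Riccati recursion. This is the *fake algebraic Riccati equation* [7], [8]. We show that at equilibrium MPC is the optimal regulator for $Q+(N-1)\Delta$, with $\Delta$ evaluated at the reports (Theorem 2). In this model the horizon must grow like $\ln N/(2\ln(1/\rho_*))$, even though the gain from lying at the truthful profile does not depend on $N$ (Theorem 3).

Section II gives an example, and Section III states the problem. Section IV treats general cost structures, and Section V treats a common state. Section VI concludes. Two proofs are deferred to the Appendix.

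## II. Motivating Example

Let $N$ generators share a frequency deviation $x_{t+1}=x_t+\sum_iu_t^i$. Generator $i$ has stage cost $q^ix^2+N(u^i)^2$, where $q^i=1/(2N)$ is private. If the generators share the effort equally and the closed-loop pole is $\lambda$, the social cost from $x_0=1$ is
$$\frac{1/2+(1-\lambda)^2}{1-\lambda^2}.$$
The minimum is $1$, at $\lambda=1/2$. The operator uses the tax of [1] and horizon $T=3$. If the reported weights sum to $\hat q$, the pole is $(1+\hat q+\hat q/(1+\hat q))^{-1}$.

*1) Case 1:* All generators are truthful. The controller is slightly sluggish and loses $0.6\%$, for every $N$.

*2) Case 2:* One generator plays its best response. It overstates its weight just enough to restore the optimal pole.

*3) Case 3:* All generators play best responses. By Theorem 2, the equilibrium solves
$$\hat q=\frac12+\frac{N\hat q}{(1+\hat q)(1+3\hat q+\hat q^2)}.$$
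The solution is unique, since the last term decreases on $\hat q\ge1/2$.

**Table I. Performance comparison.**

| | $\hat q$ | Pole | Social cost |
|---|---|---|---|
| Case 1 | 0.500 | 0.545 | 1.006 |
| Case 2 | 0.618 | 0.500 | 1.000 |
| Case 3, $N=5$ | 1.000 | 0.400 | 1.024 |
| Case 3, $N=100$ | 3.629 | 0.185 | 1.206 |

One liar repairs the controller. A hundred liars turn a loss of $0.6\%$ into a loss of $21\%$.

## III. Problem Formulation

The plant is $x_{t+1}=Ax_t+Bu_t$, with $x_t\in\mathbb R^n$ and $(A,B)$ stabilizable. There are $N\ge2$ agents. Agent $i$ has type $\theta^i=(Q^i,R^i)$ and stage cost $x^\top Q^ix+u^\top R^iu$. The sums $Q=\sum_iQ^i$ and $R=\sum_iR^i$ are positive definite. The block-diagonal costs of [1] arise when $Q^i$ and $R^i$ are supported on the coordinates of agent $i$.

For a gain $K$, write $A_K=A-BK$. If $K$ is stabilizing, put
$$X_K(W)=\sum_{t\ge0}(A_K^t)^\top WA_K^t .$$
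The spectral radius is denoted by $\rho(\cdot)$.

### A. MPC algorithm

For $P\succeq0$, let
$$F(P)=\min_K\,\big(K^\top RK+A_K^\top PA_K\big).$$
This map is monotone. The minimizer $K=\mathcal K(P)$ is characterized by $RK=B^\top PA_K$. With $S=BR^{-1}B^\top$, it satisfies
$$(I+SP)A_K=A. \tag{1}$$

Set $P_0=0$ and $P_{k+1}=Q+F(P_k)$. As in [1], MPC with horizon $T\ge2$ minimizes the next $T$ stage costs and applies the first input. Thus $u_t=-K_Tx_t$ with $K_T=\mathcal K(P_{T-1})$.

The $P_k$ increase to $P_\infty$, the unique positive semidefinite solution of $P=Q+F(P)$. The optimal gain is $K_\infty=\mathcal K(P_\infty)$. With $\Delta_T=P_T-P_{T-1}\succeq0$, the fake Riccati equation [7] reads
$$P_{T-1}=(Q-\Delta_T)+F(P_{T-1}). \tag{2}$$

All these objects are functions of the weights. We write $K_T(\hat\theta)$, $K_\infty(Q)$ and so on to show the argument. The following form of Riccati convergence is standard; a proof is included in the Appendix.

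**Lemma 1.** *On any compact set of positive definite weights, $P_T\to P_\infty$ and $K_T\to K_\infty$ uniformly, together with their first two derivatives. Moreover, with $A_c=A-BK_\infty$ and a constant $C$ depending only on the plant and the set,*
$$0\preceq\Delta_T\preceq P_\infty-P_{T-1}\preceq C\,(A_c^{T-1})^\top A_c^{T-1}. \tag{3}$$

### B. Disturbance model

An impulse sets the initial state $x_0$, and the agents evaluate costs using a common second moment $\Sigma_0\succ0$. The social cost of a gain is
$$J(K;\theta)=\operatorname{tr}\big(\Sigma_0X_K(Q+K^\top RK)\big),$$
and it is $+\infty$ if $K$ is not stabilizing.

Let $K_*$, $P_*$ and $A_*=A-BK_*$ be optimal for the true types. Put $\rho_*=\rho(A_*)$ and $H=R+B^\top P_*B$. Completing squares, the welfare loss of a stabilizing gain is
$$L(K):=J(K;\theta)-J(K_*;\theta)=\operatorname{tr}\big[(K-K_*)^\top H(K-K_*)\Sigma_K\big], \tag{4}$$
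where $\Sigma_K=\sum_tA_K^t\Sigma_0(A_K^t)^\top\succeq\Sigma_0$.

### C. Problem setup

Each agent submits a time-invariant report $\hat\theta^i$, and the operator applies $K_T(\hat\theta)$. At every step, agent $i$ pays the reported stage costs of the others, plus a term that its reports do not affect [1]. Up to that term, its net cost is
$$f_i^T(\hat\theta)=J\big(K_T(\hat\theta);\theta^i,\hat\theta^{-i}\big). \tag{5}$$
This is the usual identity for VCG-based mechanisms [2].

**Definition 1.** An *equilibrium* is a profile $\hat\theta$ in which each $\hat\theta^i$ minimizes $f_i^T(\cdot,\hat\theta^{-i})$ over the admissible reports of agent $i$.

At the truthful profile, no deviation gains more than $\epsilon_T:=L(K_T(\theta))$, as shown in [1]. By (3) and (4),
$$\epsilon_T=O(\sigma^{4T})\quad\text{for every }\sigma>\rho_*. \tag{6}$$
This quantity depends on the types only through $(Q,R)$.

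## IV. Equilibrium of the Mechanism

**Assumption 1.** Agent $i$ reports from a compact convex set $\Theta^i$ with $\theta^i$ in its relative interior. The summed weights are positive definite on $\Theta=\prod_i\Theta^i$. Types are *identifiable*: at each point of $\Theta$, the derivative of $K_\infty$ with respect to $\hat\theta^i$ is injective on the directions of $\Theta^i$.

Equip gains with the inner product $\langle U,V\rangle=\operatorname{tr}(U^\top HV\Sigma_{K_*})$. Then $L(K)=(1+o(1))\|K-K_*\|^2$ near $K_*$. Let $\Gamma_i$ be the derivative in Assumption 1 at the true profile, and let $\Pi_i$ be the orthogonal projection onto its range. Let $e_T=K_T(\theta)-K_*$ be the error of truthful MPC.

**Theorem 1.** *Fix $N$ and suppose Assumption 1 holds. For all large $T$ there is a unique equilibrium $\hat\theta_T$, and simultaneous best responses converge to it from every initial profile. As $T\to\infty$,*
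$$K_T(\hat\theta_T)-K_*=\Big(I-\sum_{i=1}^N\Pi_i\Big)e_T+o(\|e_T\|). \tag{7}$$
*In particular, $L(K_T(\hat\theta_T))\le\big((N-1)^2+o(1)\big)\epsilon_T$.*

*Proof.* By Lemma 1, $f_i^T\to f_i^\infty$ in $C^2(\Theta)$. For every $\hat\theta^{-i}$, the truth $\theta^i$ minimizes $f_i^\infty(\cdot,\hat\theta^{-i})$.

This minimizer is unique. Another one would give the same optimal gain. Since $J$ is linear in the weights, that gain would be optimal along the segment joining the two reports, which contradicts identifiability.

By (4), applied to the weights $(\theta^i,\hat\theta^{-i})$, and by identifiability, the Hessian of $f_i^\infty$ in $\hat\theta^i$ is positive definite at $\theta^i$. The mixed derivative in $(\hat\theta^i,\hat\theta^{-i})$ vanishes there, because the gradient in $\hat\theta^i$ vanishes for all $\hat\theta^{-i}$.

By compactness, for large $T$ the best response is therefore unique and tends to $\theta^i$, uniformly in $\hat\theta^{-i}$. By the implicit function theorem, its derivative tends to zero uniformly. So the joint best response is a contraction of $\Theta$. This proves the first claim and gives $d:=\hat\theta_T-\theta\to0$.

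Since $K_T-K_\infty\to0$ in $C^1$, we have $(K_T-K_\infty)(\hat\theta_T)=e_T+o(|d|)$. Hence
$$K_T(\hat\theta_T)-K_\infty(\theta^i,\hat\theta_T^{-i})=e_T+\Gamma_id^i+o(|d|).$$
By (4), the gradient of $J(\cdot\,;\theta^i,\hat\theta_T^{-i})$ at $K_T(\hat\theta_T)$ is $2I+o(1)$ applied to this difference. The first-order condition of agent $i$ thus becomes
$$\Gamma_i^*(e_T+\Gamma_id^i)=o(\|e_T\|+|d|).$$
Each $\Gamma_i$ is injective, so $|d|=O(\|e_T\|)$ and $\Gamma_id^i=-\Pi_ie_T+o(\|e_T\|)$. Substituting into
$$K_T(\hat\theta_T)-K_*=e_T+\sum_i\Gamma_id^i+o(|d|)$$
gives (7). Finally, $0\preceq\sum_i\Pi_i\preceq NI$, so $\|I-\sum_i\Pi_i\|\le N-1$. ∎

The operator in (7) is that of one undamped step of parallel subspace correction [9]. A component of the error that one agent can reach is removed. A component that all agents can reach is reversed and multiplied by $N-1$. The proof applies to any solver that converges to $K_\infty$ in $C^2(\Theta)$.

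## V. A Special Case

We now let all agents weigh the same state, as in a synchronous area. In the notation of [1], the local states are copies of one another.

**Assumption 2.** The pair $(A,B)$ is controllable and $A$ is invertible. The input weights are public. Agent $i$ may report any $\hat Q^i\succeq\underline Q^i$, where $0\prec\underline Q^i\preceq Q^i$.

Invertibility of $A$ holds for every plant obtained by exact sampling. By (1), each closed-loop matrix $A-B\mathcal K(P)$ is then invertible too. We write
$$\hat Q=\sum_i\hat Q^i,\qquad \underline Q=\sum_i\underline Q^i,\qquad M_i=Q^i+\sum_{j\ne i}\hat Q^j .$$
By (5), agent $i$ faces an LQ problem with state weight $M_i$.

### A. Exact equilibria

A single agent can undo the truncation of the horizon by overstating its weight.

**Lemma 2.** *For every $M\succ0$ and $T\ge2$ there is $\hat Q\succeq M$ with $P_{T-1}(\hat Q)=P_\infty(M)$.*

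*Proof.* Put $P=P_\infty(M)$. For $T=2$, take $\hat Q=P$. For $T\ge3$, consider the compact convex set of chains
$$0=Y_0\preceq Y_1\preceq\dots\preceq Y_{T-2}\preceq P$$
and the continuous map
$$Y_k'=P-F(Y_{T-2})+F(Y_{k-1}),\qquad k=1,\dots,T-2 .$$
Since $F$ is monotone, the $Y_k'$ increase with $k$ and are at most $P$. Also $Y_1'\succeq P-F(P)=M$. So the map preserves the set, and Brouwer's theorem gives a fixed point. There, $\hat Q=P-F(Y_{T-2})\succeq M$ satisfies $Y_k=P_k(\hat Q)$ and $P=P_{T-1}(\hat Q)$. ∎

**Theorem 2.** *Suppose Assumption 2 holds and $T\ge2$. Given reports, put $K=K_T(\hat Q)$, $P=P_{T-1}(\hat Q)$ and $\Delta=\Delta_T(\hat Q)$.*

*(a) The reports are an equilibrium if and only if $K=K_\infty(M_i)$ for every $i$.*

*(b) At every equilibrium,*
$$K=K_\infty\big(Q+(N-1)\Delta\big),\qquad B^\top P=B^\top P_\infty\big(Q+(N-1)\Delta\big). \tag{8}$$
*The gain $K$ is stabilizing, and $K\ne K_*$.*

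*(c) Every solution $\hat Q\succeq Q$ of*
$$\hat Q=Q+N\Delta_T(\hat Q) \tag{9}$$
*gives an equilibrium $\hat Q^i=Q^i+\Delta$, which we call uniform. If $\operatorname{rank}B=n$, then (9) has a solution and all equilibria are uniform.*

*(d) At every uniform equilibrium, whatever the true costs,*
$$\rho(A_K)<N^{-1/(2T-2)}. \tag{10}$$

*Proof.* (a) The unique gain minimizing the net cost of agent $i$ is $K_\infty(M_i)$. By Lemma 2, the agent can obtain this gain with a report $\hat Q^i\succeq Q^i$, which is admissible.

(b) By (a), $K$ is stabilizing. For $M\succ0$, the Riccati equation shows that $K=K_\infty(M)$ if and only if
$$RK=B^\top X_K(M+K^\top RK)A_K. \tag{11}$$
This condition is affine in $M$, and it holds for $M_1,\dots,M_N$. Equation (2) gives
$$P-A_K^\top PA_K=\hat Q-\Delta+K^\top RK. \tag{12}$$
Together with $RK=B^\top PA_K$, this shows that (11) also holds for $M_0=\hat Q-\Delta$. Hence it holds for the affine combination
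$$\sum_{i=1}^NM_i-(N-1)M_0=Q+(N-1)\Delta .$$
This is the first identity in (8). The second follows because both of its sides equal $RKA_K^{-1}$.

Applying the gain $K$ for $T-1$ steps is feasible in the problem that defines $P$. Therefore
$$P\preceq\sum_{k=0}^{T-2}(A_K^k)^\top(\hat Q+K^\top RK)A_K^k .$$
Substituting (12) and telescoping yields
$$(A_K^{T-1})^\top PA_K^{T-1}\preceq\sum_{k=0}^{T-2}(A_K^k)^\top\Delta A_K^k. \tag{13}$$
The left side is positive definite, so $\Delta\ne0$.

Suppose that $K=K_*$. Then (11) holds for both $Q$ and $Q+(N-1)\Delta$, so $B^\top X_K(\Delta)B=0$. Since $\Delta\succeq0$ and $(A_K,B)$ is controllable, this forces $\Delta=0$, a contradiction.

(c) Under the stated reports, $M_i=\hat Q-\Delta\succ0$ for all $i$. By (2), $P=P_\infty(M_i)$, so (a) applies.

Now let $\operatorname{rank}B=n$. At any equilibrium, $B^\top P=RKA_K^{-1}=B^\top P_\infty(M_i)$, so $P=P_\infty(M_i)$. Then $M_i=P-F(P)=\hat Q-\Delta$, which says that $\hat Q^i=Q^i+\Delta$.

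For existence, choose $K_0$ with $BK_0=A$. Then $0\preceq\Delta_T\preceq F(P_{T-1})\preceq K_0^\top RK_0$ for all state weights. Apply Brouwer's theorem to (9) on the set $Q\preceq\hat Q\preceq Q+NK_0^\top RK_0$.

(d) Let $A_Kv=\lambda v$ with $v\neq0$, and put $\mu=|\lambda|^2\in(0,1)$. By (12) and (9),
$$(1-\mu)\,v^*Pv>(N-1)\,v^*\Delta v .$$
By (13),
$$\mu^{T-1}(1-\mu)\,v^*Pv\le(1-\mu^{T-1})\,v^*\Delta v .$$
Together these give $v^*\Delta v>0$ and $(N-1)\mu^{T-1}<1-\mu^{T-1}$. This is (10). ∎

By (a), each agent attains the minimum of its net cost over all input sequences, from every state. These equilibria therefore do not depend on $\Sigma_0$. They are also subgame perfect in the multistage game of [1], where agents may revise their reports at every step and may misreport $R^i$. They survive any upper bound on reports that they satisfy, since a bound only removes deviations.

### B. Choice of horizon

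The bound (10) suggests that the market imposes a decay rate of its own. We now show that this rate is exact.

Fix $A$, $B$, $R$, $Q$ and $\underline Q$, and let $Q$ be divided arbitrarily among a varying number of agents. The closed loop depends on $(B,R)$ only through $S$, so this also covers Section II. Call a sequence of equilibria *bounded* if its total reports $\hat Q$ are bounded.

**Theorem 3.** *Suppose Assumption 2 holds. Let $T\to\infty$, and let $N=N_T\ge2$ satisfy $N^{-1/(2T)}\to r\in(0,1]$.*

*(a) Uniform equilibria exist for all large $T$, and they can be chosen to form a bounded sequence.*

*(b) Along every bounded sequence of equilibria,*
$$\rho(A_K)\to\min(\rho_*,r).$$
*Each eigenvalue of a limit point of $A_K$ either has modulus $r$ or is an eigenvalue of $A_*$ of modulus less than $r$.*

*(c) If $r\ge\rho_*$, then $L(K)\to0$ along every bounded sequence of equilibria. If $r<\rho_*$, there is $\ell>0$ such that, for all large $T$, every equilibrium has $L(K)\ge\ell$. No boundedness is required here.*

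*(d) If $N$ is fixed, then $L(K)/\epsilon_T\to(N-1)^2$ along every bounded sequence of uniform equilibria.*

The proof is in the Appendix. By (c), the critical horizon is, to leading order,
$$T=\frac{\ln N}{2\ln(1/\rho_*)}.$$
Below it, the slowest pole is set by $N$ and $T$ rather than by anyone's costs.

The truthful profile gives no sign of this failure, since (6) holds on both sides of the threshold. If $\rho_*^2<r<\rho_*$, then even $N\epsilon_T\to0$. In this range the gains that all agents could make by lying individually add up to a vanishing amount, yet every equilibrium loses at least $\ell$.

Part (d) also shows that Theorem 1 is sharp. If $\operatorname{rank}B=n$, the derivative (17) below is injective, so Assumption 1 holds on small compact convex neighborhoods of the $Q^i$. For large $T$, the uniform equilibria in (d) lie in these neighborhoods.

## VI. Conclusion

In LQ problems, VCG taxes lead each agent to correct the error of MPC, and nothing coordinates the corrections. With identifiable types and long horizons, the welfare loss can grow by the factor $(N-1)^2$, and asymptotically by no more. With a common state, efficiency requires a horizon logarithmic in $N$. An LQ operator can avoid the effect by using the exact Riccati terminal cost. Our results quantify the accuracy needed when the solver is not exact.

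We have considered only pure, time-invariant equilibria. For $\operatorname{rank}B<n$, we have proved existence only for long horizons. For $r\ge\rho_*$, we have not excluded inefficient equilibria with unbounded reports. State and input constraints and Bayesian equilibria remain to be studied.

## Appendix: Proofs of Lemma 1 and Theorem 3

*Proof of Lemma 1.* Write $P=P_\infty$, $H_c=R+B^\top PB$ and $u_t=-K_\infty x_t+v_t$. Completing squares, the cost of $k$ steps is
$$x_0^\top Px_0-x_k^\top Px_k+\sum_{t<k}v_t^\top H_cv_t .$$
Here $x_k=y+w$, with $y=A_c^kx_0$ and $w=\sum_{t<k}A_c^{k-1-t}Bv_t$. Thus
$$x_0^\top(P-P_k)x_0=\max_v\Big[(y+w)^\top P(y+w)-\sum_tv_t^\top H_cv_t\Big].$$

The form $\sum_tv_t^\top H_cv_t-w^\top Pw$ is the cost from $x_0=0$, so it is positive definite in $v$. It is at least the last stage cost, and hence at least $c|w|^2$ for a uniform $c>0$. The maximum is therefore at most $y^\top Py+|Py|^2/c$. By the matrix inversion lemma, it equals $y^\top G_ky$, where
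$$G_k=(P^{-1}-W_k)^{-1},\qquad W_k=\sum_{j<k}A_c^jBH_c^{-1}B^\top(A_c^j)^\top .$$
So $P-P_k=(A_c^k)^\top G_kA_c^k$ with $G_k$ uniformly bounded. This gives (3).

The matrices $P$ and $A_c$ are smooth in the weights. Cauchy's formula on a circle of radius less than one shows that $A_c^k$ and its first two derivatives decay geometrically, uniformly on the compact set. Hence $W_k$ and $G_k$ are bounded in $C^2$, and the convergence follows. ∎

Assumption 2 is in force from now on. The first auxiliary lemma says that an added state weight is always visible through the inputs.

**Lemma 3.** *For each $\beta$ there is $C_\beta$ with the following property. If $D\succeq0$, $P=P_\infty(Q+D)$ and $\|B^\top PB\|\le\beta$, then*
$$\operatorname{tr}D\le C_\beta\operatorname{tr}B^\top(P-P_*)B .$$

*Proof.* Let $K=K_\infty(Q+D)$ and $\mathcal C_K=[B,A_KB,\dots,A_K^{n-1}B]$. We have
$$P=X_K(Q+K^\top RK)+X_K(D)\succeq P_*+X_K(D).$$
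Hence $\operatorname{tr}B^\top(P-P_*)B\ge\operatorname{tr}(D\,\mathcal C_K\mathcal C_K^\top)$.

Also $P\succeq X_K(K^\top RK)$, so $\|R^{1/2}KA_K^jB\|^2\le\beta$ for all $j$. The identity
$$A_K^kB=A^kB-\sum_{j<k}A^{k-1-j}B\,(KA_K^jB)$$
shows that $\mathcal C_K=\mathcal C_0U$, where $U$ is block upper triangular with identity diagonal and entries bounded in terms of $\beta$. Then $U^{-1}$ is bounded too. Since $\mathcal C_0$ has full row rank, $\mathcal C_K\mathcal C_K^\top$ is bounded below by a positive multiple of $I$ that depends only on $\beta$ and the fixed data. ∎

The second lemma describes the limits of the amplified increments.

**Lemma 4.** *Let $T_j\to\infty$ and $\hat Q_j\to\bar Q\succ0$. Let $\nu_j\ge0$ satisfy $\limsup_j\nu_j^{1/(2T_j)}\le1/r$. Suppose that*
$$\nu_j\Delta_{T_j}(\hat Q_j)\to D\qquad\text{and}\qquad K_\infty(\bar Q)=K_\infty(Q+D).$$
*Let $\bar A$ be the closed-loop matrix of this gain, and let $V$ be its spectral subspace for the eigenvalues of modulus less than $r$. Then:*

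*(a) $\bar A=A_*$ on $V$.*

*(b) $\operatorname{tr}D\le L_0$, where $L_0$ depends only on $A,B,R,Q,r$.*

*(c) If $r\ge\rho_*$, then $D=0$.*

*Proof.* Choose $r'\in(0,r)$ larger than the moduli of all eigenvalues of $\bar A$ on $V$. Put $A_j=A-BK_\infty(\hat Q_j)$, so that $A_j\to\bar A$. Let $Z_j$ be the spectral projection of $A_j$ for the disk $|z|<r'$.

By Cauchy's formula on $|z|=r'$, the $Z_j$ converge to a projection onto $V$, and $\|A_j^kZ_j\|\le C'(r')^k$ for all $k$ and all large $j$. By (3),
$$\big\|Z_j^\top\nu_j\Delta_{T_j}(\hat Q_j)Z_j\big\|=O\big(\nu_j(r')^{2T_j}\big)\to0 .$$
Since $D\succeq0$, it follows that $D$ vanishes on $V$.

Let $\bar P=P_\infty(Q+D)$ and $E=\bar P-P_*\succeq0$. The two Riccati equations can be written as
$$\bar P=Q+D+A^\top\bar P\bar A,\qquad P_*=Q+A_*^\top P_*A .$$
By (1),
$$A=(I+S\bar P)\bar A=(I+SP_*)A_*. \tag{14}$$
Subtracting the Riccati equations and using (14) gives $E=D+A_*^\top E\bar A$. Thus $E=\sum_k(A_*^k)^\top D\bar A^k$, which vanishes on $V$. For $x\in V$, (14) now gives $(I+SP_*)\bar Ax=(I+SP_*)A_*x$. This proves (a).

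Take determinants in (14). By (a), the matrices $\bar A$ and $A_*$ leave $V$ invariant and agree there, so their determinants on $V$ cancel. On $\mathbb R^n/V$, the eigenvalues of $\bar A$ have modulus at least $r$, and those of $A_*$ have modulus at most $\rho_*$. Therefore
$$\frac{\det(R+B^\top\bar PB)}{\det(R+B^\top P_*B)}=\frac{|\det A_*|}{|\det\bar A|}\le\Big(\frac{\rho_*}{r}\Big)^{n-\dim V}. \tag{15}$$

Since $R\succ0$, this bounds $\|B^\top\bar PB\|$ in terms of $A,B,R,Q,r$. Lemma 3 then gives (b). If $r\ge\rho_*$, then (15) and $E\succeq0$ force $B^\top EB=0$, and Lemma 3 gives (c). ∎

*Proof of Theorem 3.* (a) On the set $\{D\succeq0:\operatorname{tr}D\le L_0+1\}$, consider the continuous self-map
$$D\mapsto\nu(D)\,\Delta_T(Q+D),\qquad \nu(D)=\min\Big\{N,\ \frac{L_0+1}{\operatorname{tr}\Delta_T(Q+D)}\Big\}.$$
It has a fixed point $D_T$. If $\nu(D_T)<N$, then $\operatorname{tr}D_T=L_0+1$.

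Suppose this happened for infinitely many $T$. A limit point $D$ would satisfy the hypotheses of Lemma 4 with $\bar Q=Q+D$, and would violate its part (b). So $\nu(D_T)=N$ for all large $T$, and $Q+D_T$ is a bounded sequence of solutions of (9).

(b) It suffices to show that every subsequence has a further subsequence with the stated limit. Pass to one with $\hat Q\to\bar Q\succeq\underline Q$. By Lemma 1, $P\to P_\infty(\bar Q)$ and $K\to K_\infty(\bar Q)$.

Put $D_T=(N-1)\Delta$. By (8), $B^\top P_\infty(Q+D_T)B=B^\top PB$ is bounded. Lemma 3 shows that $D_T$ is bounded, so we may assume $D_T\to D$. By (8) again, $K_\infty(\bar Q)=K_\infty(Q+D)$, and Lemma 4 applies.

Evaluate (13) on a unit eigenvector of $A_K$ of largest modulus. Since $P\succeq\underline Q$,
$$\lambda_{\min}(\underline Q)\,\rho(A_K)^{2T-2}\le(T-1)\|\Delta\|=O(T/N). \tag{16}$$
Hence $\rho(\bar A)\le r$. With Lemma 4(a), this proves the statement about eigenvalues.

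If $r\ge\rho_*$, then $D=0$ and $\bar A=A_*$. If $r<\rho_*$, then $\bar A\ne A_*$, so $V\ne\mathbb R^n$ and $\rho(\bar A)=r$.

(c) If $r\ge\rho_*$, we have just shown that $K\to K_*$ along bounded sequences, so $L(K)\to0$.

Let $r<\rho_*$, and suppose that $L(K)\to0$ along some subsequence of equilibria. By (4), $K\to K_*$. Then $B^\top PB=RKA_K^{-1}B$ is bounded, so $\Delta$ is bounded by (8) and Lemma 3. By (12),
$$B^\top X_K(\hat Q)B\preceq B^\top PB+B^\top X_K(\Delta)B ,$$
and the right side is bounded. The trace of the left side is at least $\operatorname{tr}(\hat Q\,\mathcal C_K\mathcal C_K^\top)$, and $\mathcal C_K$ tends to a matrix of full row rank. So $\hat Q$ is bounded. Part (b) now gives $\rho(A_K)\to r$, which contradicts $K\to K_*$.

(d) By Lemma 1, $\Delta_T\to0$ in $C^1$ on compact sets. So (9) gives $\hat Q\to Q$ and
$$\Delta_T(\hat Q)-\Delta_T(Q)=o(\|\hat Q-Q\|)=o(\|\Delta_T(\hat Q)\|).$$
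Writing $\Delta^\circ=\Delta_T(Q)$, we obtain $\Delta_T(\hat Q)=\Delta^\circ+o(\|\Delta^\circ\|)$. In particular $\Delta^\circ\ne0$ for large $T$, since $\Delta_T(\hat Q)\neq0$.

The derivative of $K_\infty$ at $Q$ is
$$\Gamma W=H^{-1}B^\top X_{K_*}(W)A_*. \tag{17}$$
Since $H(\Gamma W)A_*^{-1}B=B^\top X_{K_*}(W)B$, controllability gives $\|\Gamma W\|\ge c\|W\|$ for all $W\succeq0$, with $c>0$.

By (2), the truthful gain is $K_\infty(Q-\Delta^\circ)$ for large $T$. With (8), this gives
$$K_T(Q)-K_*=-\Gamma\Delta^\circ+o(\|\Gamma\Delta^\circ\|),\qquad K-K_*=(N-1)\Gamma\Delta^\circ+o(\|\Gamma\Delta^\circ\|).$$
The claim follows from (4). ∎
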